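# RATE-OPTIMAL TESTS OF BANDED DEPENDENCE AGAINST ARBITRARY BOUNDED ALTERNATIVES, FOR LAGS UP TO $(k+1)n^2$

Claude

*Autonomous unpublished manuscript*

*Abstract:* The power of sum-type tests for bandedness is usually studied under alternatives that are nearly Gaussian or weakly dependent. We drop this restriction. From $n$ observations in $[-1,1]^p$, we test $k$-dependence against all distributions that have at least $s$ covariances of size at least $\rho$ at lags in $(k,K]$. Put $d=pK$ and $v=(k+1)\sqrt d$. Suppose that $p$ is at most polynomial in $n$, that $k+1\le p^{1-\delta}$, and that $2(k+1)\le K\le (k+1)n^2$. The last condition admits all lags when $p\le (k+1)n^2$. For $v\le s\le c_0d$, with $c_0$ a small constant, the smallest detectable $\rho$ has the exact order
$$\min_{a=2,4,\dots}\Big\{n^{-1/2}(v/s)^{1/a}+n^{-1}(d/s)^{1/a}\Big\}.$$
One test attains this rate. It is built from U-statistics of at most two orders, which depend on the dimensions but not on $s$. For example, take $k=0$, all lags, $p=n^2$ and $s=p^{3/2}$. The boundary is then $n^{-3/4}$ and is attained at order four. Gaussian alternatives are detectable at the rate $n^{-1}$, whereas the sum-of-squares and maximum statistics need $n^{-1/2}$ up to logarithms. The case $K>(k+1)n^2$ remains open.

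## 1. Introduction

Banding is a standard way to regularize a large covariance matrix (Bickel and Levina, 2008), and several tests are available for checking that the population matrix is banded. Qiu and Chen (2012) estimated the sum of the squared off-band covariances. Cai and Jiang (2011) and Xiao and Wu (2013) used the largest off-band entry. Wang, Xu and Zheng (2022), following Xu et al. (2016) and He et al. (2021), combined U-statistics that estimate the sums of the $a$th powers for $a=1,\dots,6$. In their Remark 5 they asked whether such statistics reach the optimal detection boundary across sparsity levels.

Optimality has been studied mostly under structured alternatives. For Gaussian data and the null hypothesis $\Sigma=I$, the quadratic test detects $s$ covariances of size $\rho$ once $s\rho^2\gg p/n$ (Cai and Ma, 2013). Leung and Drton (2018) obtained the corresponding rate for rank tests under Gaussian equicorrelation. For sparse signals, boundaries like that of Donoho and Jin (2004) were derived by Chen, Guo and Qiu (2019) and Chen, Qiu and Zhang (2023). The power analysis of Wang, Xu and Zheng (2022) requires moments of Gaussian form up to order eight. In these models the quadratic and maximum statistics together give the best rates up to logarithms, so the intermediate orders appear to be refinements.

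However, the alternative to banded dependence is dependence of an unknown kind, and there is little reason to expect it to be Gaussian. The closest results without such an assumption come from distribution testing. O'Donnell and Zhao (2018) and Canonne et al. (2021) tested the uniform law on $\{-1,1\}^p$ against arbitrary laws whose low-order moments have a large Euclidean norm. The Euclidean norm does not record sparsity, and we will see that it can give the wrong rate for $s$ signals of a given size.

In this paper we answer the question of Wang, Xu and Zheng, at the level of rates, for a $k$-dependent null and arbitrary bounded alternatives. The contributions are as follows.

(i) We give a test with finite-sample guarantees on its size and power, for all dimensions and bandwidths. The power argument adapts the tensor-power recursion of Canonne et al. (2021).

(ii) Our main result is a matching lower bound over all tests, in the range stated in the abstract. When all lags are tested and $p\le (k+1)n^2$, the rate keeps its Gaussian form for $p\le(k+1)n$ and changes beyond that point. For a fixed window of lags, a new even order becomes optimal each time $p$ grows by a factor $n^2$.

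(iii) Under the same conditions, we show that higher orders are needed. If $pK/(k+1)^2\ge n^{a+\delta}$ for an even $a\ge2$, the test restricted to orders at most $a$ and the maximum loses a power of $n$ at some sparsity levels.

The lower bound hides the signals in a population of about $n^2$ latent types, so that a sample of size $n$ rarely contains a type twice. Random finite populations were used in this way by Alon et al. (2007). On their own, they only produce covariances of about $1/n$. We obtain much larger ones by giving the population sparse coefficients whose first moments are Gaussian. Moment matching is a classical device (Lepski, Nemirovski and Spokoiny, 1999; Diakonikolas, Kane and Stewart, 2017). The main technical step is an entropy inequality for random projections, based on the score projection of Stam (1959). Bubeck and Ganguly (2018) proved a related entropic central limit theorem.

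Section 2 defines the test and states the results. Section 3 works out two examples, and Section 4 lists what remains open. All proofs are in the Supplementary Materials below.

## 2. Test Methods and Their Optimality

Let $\mathbf x_1,\dots,\mathbf x_n$ be independent copies of a vector $\mathbf x=(x_1,\dots,x_p)^{\rm T}\in[-1,1]^p$ with unknown mean and covariance matrix $(\sigma_{ij})$. Fix integers $0\le k<K\le p-1$, and put
$$\mathcal E=\{(i,j):k<j-i\le K\},\qquad b=k+1,\qquad d=pK,\qquad v=b\sqrt d .$$
Thus $|\mathcal E|\le d$. The choice $K=p-1$ tests all off-band entries. A smaller $K$ corresponds to testing bandwidth $k$ against bandwidth $K$.

Let $\mathcal P_0$ be the set of $k$-dependent laws on $[-1,1]^p$. These are the laws under which $(x_1,\dots,x_j)$ and $(x_{j+k+1},\dots,x_p)$ are independent for every $j$. For Gaussian vectors, $k$-dependence is the same as bandedness. Let $\mathcal P_1(s,\rho)$ be the set of **all** laws on $[-1,1]^p$ with $|\sigma_{ij}|\ge\rho$ for at least $s$ pairs in $\mathcal E$. We test
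$$H_0:P\in\mathcal P_0\qquad\text{vs.}\qquad H_1:P\in\mathcal P_1(s,\rho).\tag{2.1}$$
Fix $\alpha\in(0,1/2)$. The *detection boundary* $\rho^*(s)$ is the infimum of those $\rho$ for which some test of (2.1) has both error probabilities uniformly at most $\alpha$.

### 2.1 U-statistics and their mean squares

Let $n_1=\lfloor n/2\rfloor$ and $\mathbf z_l=(\mathbf x_{2l-1}-\mathbf x_{2l})/2$ for $l\le n_1$. For $e=(i,j)\in\mathcal E$, put $y_{le}=z_{li}z_{lj}$. Then $|y_{le}|\le1$ and ${\rm E}y_{le}=\sigma_{ij}/2$. For each of the $B_a=\binom{n_1}{a}$ sets $S\subset\{1,\dots,n_1\}$ of size $a$, define
$$W_S=\sum_{e\in\mathcal E}\prod_{l\in S}y_{le},\qquad \overline{W^q}=B_a^{-1}\sum_{|S|=a}W_S^q .$$
We use three statistics:

- $U(a)$, the average of $\overline{W^1}$ over the $n!$ orderings of the sample;
- $V(a)=\overline{W^2}$;
- $M=\max_{e\in\mathcal E}|n_1^{-1}\sum_l y_{le}|$.

When $K=p-1$, the statistic $2^{a+1}U(a)$ is exactly the statistic $\mathcal U(a)$ of Wang, Xu and Zheng (2022). The statistic $V(a)$ is a variance estimate, but we use it as evidence against $H_0$.

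Let $\mathcal I$ be a finite set of positive integers with $\max\mathcal I\le n_1$. Put $\Lambda^2=16|\mathcal I|/\alpha$ and $t_0=2\{\log(4d/\alpha)/n_1\}^{1/2}$. The test $\phi_{\mathcal I}$ rejects $H_0$ if
$$M>t_0\qquad\text{or}\qquad \max\{B_aU(a)^2,\;V(a)\}>\Lambda^2v^2\ \text{ for some }a\in\mathcal I.\tag{2.2}$$

**Remark 1.** Expanding the square writes $V(a)$ as a sum over pairs $(e,f)$ of elementary symmetric polynomials in $y_{le}y_{lf}$. It therefore takes $O(and^2)$ operations. All results also hold with $U(a)$ replaced by $\overline{W^1}$, which takes $O(and)$ operations.

### 2.2 Size under the null hypothesis

**Proposition 1.** *For all $n,p,k,K$ as above, $\phi_{\mathcal I}$ rejects with probability at most $\alpha$ under every $P\in\mathcal P_0$.*

The dependence inside the band is unrestricted. For even orders, the proof uses only that ${\rm E}y_{1e}=0$ and $\sum_{e,f}({\rm E}y_{1e}y_{1f})^2\le4v^2$. It therefore also covers every law with banded covariance that satisfies this inequality.

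### 2.3 Power analysis

For even $a\ge2$, define
$$r_a(s)=\frac1{\sqrt n}\Big(\frac vs\Big)^{1/a}+\frac1n\Big(\frac ds\Big)^{1/a}.\tag{2.3}$$

**Theorem 1.** *Let $a\in\mathcal I$ be even. There is a constant $C$, depending only on $\alpha$ and $\mathcal I$, such that $\phi_{\mathcal I}$ has power at least $1-\alpha$ against every $P\in\mathcal P_1(s,\rho)$ whenever*
$$\rho\ge C\min\big\{r_a(s),\ (\log p/n)^{1/2}\big\}.$$

The first term of (2.3) comes from the null fluctuation of $U(a)$. The second is absent from the Gaussian theory. Informally, an amount $d/n^a$ of the mean of $U(a)$ can be carried by configurations of observations that are too rare to occur in the sample.

### 2.4 Optimal detection boundary

The ratio of the second term of (2.3) to the first is $\{d/(b^2n^a)\}^{1/(2a)}$, which does not involve $s$. Let $a_0$ be the largest even integer, possibly zero, with $n^{a_0}\le d/b^2$. Put
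$$r(s)=\min\Big\{\frac1n\Big(\frac ds\Big)^{1/a_0},\ \frac1{\sqrt n}\Big(\frac vs\Big)^{1/(a_0+2)}\Big\},\tag{2.4}$$
where the first entry is omitted if $a_0=0$. For $v\le s\le d$, the first term of (2.3) is nondecreasing in $a$ and the second is nonincreasing. Hence
$$r(s)\le\inf_{a\text{ even}}r_a(s)\le\min_{a\in\mathcal I_0}r_a(s)\le2r(s),\qquad \mathcal I_0=\{a_0,a_0+2\}\setminus\{0\}.\tag{2.5}$$

The lower bound needs two conditions on the dimensions.

*Condition 1.* For a constant $A>1$, $p\le n^A$ and $b\le p^{1-1/A}$.

*Condition 2.* $2b\le K\le bn^2$.

**Theorem 2.** *Assume Conditions 1 and 2. There are positive constants $c_0,c,C,p_0$, depending only on $A$ and $\alpha$, such that the following hold for $p\ge p_0$.*

*(i) If $v\le s\le c_0d$, then $c\,r(s)\le\rho^*(s)\le C\,r(s)$.*

*(ii) If $1\le s\le v$, then $c\{\log(ev/s)/n\}^{1/2}\le\rho^*(s)\le C(\log p/n)^{1/2}$.*

*The single test $\phi_{\mathcal I_0}$ attains both upper bounds for all $s$. The lower bounds remain true if the data are known to take values in $\{-1,1\}^p$, with mean zero and a covariance matrix of bandwidth at most $K$.*

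The two bounds in (ii) have the same order when $s\le vp^{-\delta}$ for a fixed $\delta>0$. In the remaining window they differ by a factor of order at most $\sqrt{\log p}$.

**Remark 2.** The new rate is caused by dependence and not by the marginal laws. In the proof, multiply each variable by an independent $|N(0,1)|$ factor before it is duplicated. The null law becomes Gaussian with bandwidth $k$, and it is $N(0,I)$ when $k=0$. The alternatives acquire standard normal marginals, and the signals are multiplied by $2/\pi$. The lower bounds therefore hold in that model too. Conversely, truncating Gaussian marginals at $C\sqrt{\log n}$ preserves $k$-dependence and changes covariances by $O(n^{-2})$. The upper bounds then hold up to a factor $\log n$.

### 2.5 Choice of the orders

The next result shows that the second term of (2.3) is a real limitation of the low orders.

**Theorem 3.** *Assume Conditions 1 and 2. Fix an even $a\ge2$ and let $\mathcal I=\{1,\dots,a\}$. There are positive constants $c_0,c,p_0$, depending only on $A,\alpha,a$, with the following property. For $p\ge p_0$, $v\le s\le c_0d$ and*
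$$\rho=\frac{c}{\log^2n}\min\Big\{\frac1n\Big(\frac ds\Big)^{1/a},\ \frac1{\sqrt n}\Big\},$$
*there is a law in $\mathcal P_1(s,\rho)$ against which $\phi_{\mathcal I}$ has power at most $\alpha$.*

Suppose that $d/b^2\ge n^{a+\delta}$, and take $s=\lfloor dn^{-a/2}\rfloor$. By Theorem 3, the orders up to $a$ and the maximum fail at signals of order $n^{-1/2}/\log^2n$. By Theorem 2, $\rho^*(s)\le Cn^{-1/2-\delta/(2a_0+4)}$. Thus no fixed set $\mathcal I$ makes $\phi_{\mathcal I}$ rate optimal for all polynomial dimensions.

## 3. Examples

### 3.1 Testing all lags

Let $K=p-1$, assume Condition 1, and let $bp\le s\le c_0d$. Theorem 2 gives
$$\rho^*(s)\asymp\begin{cases}\{bp/(ns)\}^{1/2},&p\le bn,\\[3pt] \min\big\{p/(n\sqrt s),\ n^{-1/2}(bp/s)^{1/4}\big\},&bn\le p\le bn^2.\end{cases}$$
For $k=0$ the first line is the Gaussian rate. In the second line, order four attains the rate for $s\le p^3/(bn^2)$, and order two attains it for larger $s$. Table 1 shows one case.

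*Table 1. Signal sizes for $k=0$, $K=p-1$, $p=n^2$ and $s=p^{3/2}$.*

| Alternatives | Test | Order of $\rho$ |
|---|---|---|
| Gaussian | quadratic | succeeds at $n^{-1}$ |
| all bounded laws | optimal (order four) | exactly $n^{-3/4}$ |
| all bounded laws | $\phi_{\{1,2\}}$, which includes the maximum | fails at $n^{-1/2}/\log^2n$ |

### 3.2 Testing a few lags

Let $k=1$, $K=4$ and $p=n^A$, where $A\ge2$ is an even integer. Let $s=p^{1-\beta}$ with $0<\beta<1/2$. Then $a_0=A$ and
$$\rho^*(s)\asymp n^{-(1-\beta)}.$$
This rate is attained at order $A$. It does not improve as $A$ increases, although the Gaussian-type rate $\{v/(ns)\}^{1/2}\asymp n^{-1/2-A(1/2-\beta)/2}$ does.

## 4. Discussion

Under Conditions 1 and 2, power-sum U-statistics together with their mean squares are minimax rate optimal for $v\le s\le c_0d$. In Proposition 1 of Wang, Xu and Zheng (2022), the best order is governed by sparsity. Against arbitrary bounded alternatives in this range, it is governed by $\log(d/b^2)/\log n$, and sparsity only chooses between two neighbouring even orders.

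The main open case is $K>bn^2$, where Theorem 1 still applies but we have no matching lower bound. In our construction a variable is described by about $n^2$ numbers, so only about $n^2$ of its covariances can be prescribed freely. We do not know whether the true boundary changes at that point. We have also not determined sharp constants, the range $s>c_0d$, or the logarithmic factor for $s$ just below $v$. The critical values in (2.2) are conservative, and we have not studied the test numerically.

## Supplementary Materials

Throughout, $C$ denotes constants that may change from line to line. We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and $H_t$ for the monic Hermite polynomials.

### S1. Proof of Proposition 1

Under $H_0$ the vector $\mathbf z_1$ is centred and $k$-dependent, so ${\rm E}y_{1e}=0$. Let $e=(i,j)$ and $f=(i',j')$. If $|i-i'|>k$, the coordinate with the smallest index is independent of the other three. If $|j-j'|>k$, the same holds for the largest index. In both cases ${\rm E}y_{1e}y_{1f}=0$. Hence
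$${\rm E}V(a)={\rm E}W_S^2=\sum_{e,f}({\rm E}y_{1e}y_{1f})^a\le(2k+1)^2d\le4v^2 .$$

Distinct sets $S$ of size $a$ give orthogonal variables $W_S$. By Jensen's inequality, $B_a{\rm E}U(a)^2\le B_a{\rm E}(\overline{W^1})^2\le4v^2$. By Markov's inequality, the second event in (2.2) has probability at most $8|\mathcal I|/\Lambda^2=\alpha/2$. By Hoeffding's inequality, $P(M>t_0)\le2d\exp(-n_1t_0^2/2)\le\alpha/2$. ∎

### S2. Proof of Theorem 1

If $\rho>4t_0$, Hoeffding's inequality for one signal pair shows that $M>t_0$ with probability at least $1-\alpha$. This gives the term $(\log p/n)^{1/2}$.

For the other term, put $\eta=\alpha/8$ and $\kappa=\eta n_1/a^2$. Then
$$B_a\ge(n_1/a)^a\ge2\kappa^a.\tag{S.1}$$
For $\mathbf e=(e_1,\dots,e_q)\in\mathcal E^q$, write $y_{\mathbf e}=y_{1e_1}\cdots y_{1e_q}$, and let
$$\Delta_q=\Big\{\sum_{\mathbf e\in\mathcal E^q}({\rm E}y_{\mathbf e})^a\Big\}^{1/a}.$$
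Since $a$ is even, ${\rm E}\overline{W^q}=\Delta_q^a$, $\Delta_q\le d^{q/a}$ and $\Delta_1\ge s^{1/a}\rho/2$. If $\rho\ge Cr_a(s)$ with $C$ large, then
$$\kappa\Delta_1>d^{1/a},\qquad(\kappa\Delta_1)^{2a}>\Lambda^2v^2B_a.\tag{S.2}$$

Call $q\in\{1,2,4,8,\dots\}$ *good* if $\Delta_{2q}\le\kappa\Delta_q^2$. If $q$ is not good, then $\kappa\Delta_{2q}>(\kappa\Delta_q)^2$. By induction,
$$\kappa\Delta_q\ge(\kappa\Delta_1)^q\tag{S.3}$$
up to and including the first good $q$. If no $q$ were good, we would have $\kappa\ge(\kappa\Delta_1d^{-1/a})^q$ for arbitrarily large $q$, contrary to (S.2). Let $q$ be the first good value.

If $|S\cap S'|=t$, Hölder's inequality gives
$${\rm E}W_S^qW_{S'}^q=\sum_{\mathbf e,\mathbf f}({\rm E}y_{\mathbf e}y_{\mathbf f})^t({\rm E}y_{\mathbf e}\,{\rm E}y_{\mathbf f})^{a-t}\le\Delta_{2q}^t\Delta_q^{2(a-t)}\le\kappa^t\Delta_q^{2a}.$$
The proportion of pairs $(S,S')$ with $|S\cap S'|=t$ is at most $\binom at(a/n_1)^t$, and disjoint sets give independent variables. Therefore
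$${\rm var}(\overline{W^q})\le\{(1+a\kappa/n_1)^a-1\}\Delta_q^{2a}\le2\eta\Delta_q^{2a}.$$
By Chebyshev's inequality, $\overline{W^q}\ge\Delta_q^a/2$ with probability at least $1-\alpha$.

Suppose that $q=1$. The same bound holds for $U(a)$, which has the same mean as $\overline{W^1}$ and no larger variance. By (S.1), $B_aU(a)\ge(\kappa\Delta_1)^a$. By (S.2), $B_aU(a)^2>\Lambda^2v^2$.

Suppose that $q\ge2$. By (S.1) and (S.3),
$$\{B_aV(a)\}^{q/2}=\Big(\sum_SW_S^2\Big)^{q/2}\ge\sum_SW_S^q\ge\tfrac12B_a\Delta_q^a\ge(\kappa\Delta_q)^a\ge(\kappa\Delta_1)^{qa}.$$
By (S.2), $V(a)>\Lambda^2v^2$. In both cases the test rejects. ∎

### S3. Two lemmas

Let $\xi$ have a symmetric law $\nu$, let $g\sim N(0,1)$ be independent of $\xi$, and let $0<\lambda\le1/4$. Put $w=\lambda\xi+g$ and $\tau^2=1+\lambda^2$. Let $\ell$ be the density of $w$ with respect to $N(0,\tau^2)$, and define
$$\psi=(\log\ell)',\qquad\mathcal J={\rm E}\psi(w)^2 .$$

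**Lemma 1.** *For each even $a\ge0$ there are constants $\gamma_a\in(0,1/4]$ and $C_a$ with the following property. If $\mu\ge1$ and $0<\varepsilon\mu^a\le\gamma_a$, there is a symmetric law $\nu$ such that*

*(i) $\nu$ has mass $\varepsilon/2$ at each of $\pm\mu$, and the rest of $\nu$ has a density between $\varphi/2$ and $2\varphi$;*

*(ii) the first $a+1$ moments of $\nu$ are those of $N(0,1)$;*

*(iii) $\mathcal J\le C_a\varepsilon^2(\lambda\mu)^{2a+4}\exp(4\lambda^2\mu^2)$.*

*Proof.* Let $\pi$ be the even polynomial of degree at most $a$ with
$$\int_{-1}^1x^t\pi(x)\,dx=\varepsilon({\rm E}g^t-\mu^t),\qquad t=0,2,\dots,a .$$
This linear system has a fixed invertible Gram matrix, so $\sup_{[-1,1]}|\pi|\le C\varepsilon\mu^a$. For small $\gamma_a$, this is at most $\varphi(1)/4$. Then
$$\nu(dx)=\{(1-\varepsilon)\varphi(x)+\pi(x)\mathbf 1_{|x|\le1}\}\,dx+\tfrac\varepsilon2(\delta_\mu+\delta_{-\mu})(dx)$$
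satisfies (i) and (ii).

Let $h_t={\rm E}H_t(\xi)$. It vanishes for odd $t$ and for $1\le t\le a+1$. For even $t$, the formula $H_t(x)={\rm E}(x+\sqrt{-1}\,g)^t$ gives $|H_t(x)|\le2^t(|x|^t+\sqrt{t!})$. Hence
$$|h_t|\le C\varepsilon2^t(\mu^t+\mu^a\sqrt{t!}),\qquad t\ge1 .$$
Mehler's formula gives $\ell(x)=\sum_t(\lambda/\tau)^th_tH_t(x/\tau)/t!$, and (i) gives $\ell\ge1/2$. Thus
$$\mathcal J\le2\int\ell'^2\,dN(0,\tau^2)\le2\sum_{t\ge a+2}\frac{\lambda^{2t}h_t^2}{(t-1)!}\le C\varepsilon^2\sum_{t\ge a+2}\Big\{\frac{(2\lambda\mu)^{2t}}{(t-1)!}+t\mu^{2a}(2\lambda)^{2t}\Big\}.$$
Since $\lambda\le1/4$ and $\mu\ge1$, this proves (iii). ∎

The second lemma shows that $m$ such coefficients cost only about $m\mathcal J$ in entropy, even when $m$ is as large as the square of the dimension. We use the logarithmic Sobolev inequality of Gross (1975): if $\mathbf y$ has a smooth positive density $f$, and $f_0$ is the density of $N(0,\Gamma)$, then
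$${\rm KL}(f\,\|\,f_0)\le\tfrac12{\rm E}\,|\Gamma^{1/2}\nabla\log(f/f_0)(\mathbf y)|^2.\tag{S.4}$$

**Lemma 2.** *Let $\xi_1,\dots,\xi_m$ have the law $\nu$ of Lemma 1, let $\omega_1,\dots,\omega_m$ be uniform on $\{\pm n^{-1/2}\}^n$, and let $\mathbf g\sim N(0,I_n)$, all independent. Given the $\omega_i$, let $\mathcal K$ be the Kullback–Leibler divergence of the law of*
$$\mathbf y=\lambda\sum_i\xi_i\omega_i+\mathbf g$$
*from $N(0,\Gamma)$, where $\Gamma=I_n+\lambda^2\sum_i\omega_i\omega_i^{\rm T}$. Then ${\rm E}\mathcal K\le10m\mathcal J$ in each of the following cases:*

*(i) $m\le n$;*

*(ii) $m\le n^2$, ${\rm E}\xi^2=1$ and $m\mathcal J\le1$.*

*Proof.* Condition on the $\omega_i$. Put $g_i=\langle\omega_i,\mathbf g\rangle$ and $w_i=\lambda\xi_i+g_i$. Differentiating the Gaussian convolution gives $\nabla\log f(\mathbf y)=-{\rm E}(\mathbf g\mid\mathbf y)$. Therefore
$$\Gamma\nabla\log(f/f_0)(\mathbf y)={\rm E}(\mathbf y-\Gamma\mathbf g\mid\mathbf y)=\sum_i\omega_i\,{\rm E}(\lambda\xi_i-\lambda^2g_i\mid\mathbf y).$$
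In dimension one, the same calculation gives
$${\rm E}(g\mid w)=w/\tau^2-\psi(w),\qquad\tau^2\psi(w)={\rm E}(\lambda\xi-\lambda^2g\mid w).\tag{S.5}$$

The vector $\mathbf y-w_i\omega_i$ is independent of $(\xi_i,g_i)$. Conditioning first on this vector and on $w_i$, we obtain
$$\Gamma\nabla\log(f/f_0)(\mathbf y)=\tau^2\,{\rm E}\Big\{\sum_i\omega_i\psi(w_i)\,\Big|\,\mathbf y\Big\}.$$
Let $c_{ii'}=\langle\omega_i,\omega_{i'}\rangle$. Since $\Gamma\succeq I_n$ and $\tau^4\le4$, (S.4) and Jensen's inequality yield
$$\mathcal K\le2m\mathcal J+2\sum_{i\ne i'}c_{ii'}\,{\rm E}\psi(w_i)\psi(w_{i'}).$$

The function $\bar\psi(x)={\rm E}\psi(\lambda\xi+x)$ is odd. Write $\bar\psi=\sum_{t\text{ odd}}\beta_tH_t/\sqrt{t!}$, where $\sum_t\beta_t^2\le\mathcal J$. For $i\ne i'$, the independence of $\xi_i$, $\xi_{i'}$ and $\mathbf g$ gives
$$c_{ii'}{\rm E}\psi(w_i)\psi(w_{i'})=c_{ii'}{\rm E}\bar\psi(g_i)\bar\psi(g_{i'})=\sum_{t\text{ odd}}\beta_t^2c_{ii'}^{t+1}\le\beta_1^2c_{ii'}^2+\mathcal Jc_{ii'}^4 .$$
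Now average over the $\omega_i$, using ${\rm E}c_{ii'}^2=1/n$ and ${\rm E}c_{ii'}^4\le3/n^2$:
$${\rm E}\mathcal K\le2m\mathcal J+2m^2\beta_1^2/n+6m^2\mathcal J/n^2 .$$
Case (i) follows from $\beta_1^2\le\mathcal J$.

In case (ii), the second identity in (S.5) gives $\tau^2{\rm E}w\psi(w)=\lambda^2({\rm E}\xi^2-1)=0$. The first identity then gives $\beta_1={\rm E}g\psi(w)=-\mathcal J$. Thus $m^2\beta_1^2\le m\mathcal J$, and the claim follows. ∎

### S4. Proof of Theorem 2

Condition 1 gives $a_0\le2A$. The upper bounds therefore follow from Proposition 1, Theorem 1 and (2.5). We prove the lower bounds, first for $s\ge b^2$. This includes all of part (i), because $v\ge b^2$. Limits are taken as $p\to\infty$.

*Step 1. Construction.* Let $m=\lfloor K/(2b)\rfloor$, so that $1\le m\le n^2$. Form $\lfloor p/(2mb)\rfloor$ consecutive blocks of coordinates. Each block consists of $m$ *anchor* variables followed by $m$ *response* variables, and each variable is repeated in $b$ consecutive coordinates. Any remaining coordinates are independent random signs.

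Let $R$ be the total number of responses, and let $D=Rm$ be the number of anchor–response pairs within blocks. Then
$$R\ge\max\{m,\ p/(4b)\},\qquad d/(16b^2)\le D\le d/b^2 .$$
In particular, $R\to\infty$. Under the null law $P_0$, all variables are independent random signs. This law is $k$-dependent.

Fix an integer $L\ge4096$ with $1025/L\le\min\{\alpha,(1-2\alpha)/4\}$, and let $N=Ln^2$. There is an absolute constant $C_0\ge1$ such that an $N\times m$ matrix $G$ of independent signs satisfies $\|G\|\le C_0\sqrt N$ with probability at least $1-2e^{-N}$ (Vershynin, 2018, Theorem 4.4.5).

Take $a=a_0$. For a signal size $\theta$ chosen in Step 4, put
$$\varepsilon=Ls/d,\qquad\mu=C_0\sqrt N\,\theta,\qquad\lambda=\sqrt{n/N}/C_0 .$$
Then $\lambda\le1/4$ and $\lambda^2\mu^2=n\theta^2$. We will ensure that
$$\mu\ge1,\qquad\varepsilon\mu^a\le\gamma_a,\qquad\theta\le1,\qquad m\varepsilon\theta^2\le1.\tag{S.6}$$
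For $a\ge2$ the last inequality follows from the first two, because $m\theta^2\le\mu^2$. Let $\nu$ be the law from Lemma 1.

We now draw a random population of $N$ types. For each block, independently draw a sign matrix $G$ as above. Put $O=G/(C_0\sqrt N)$ if $\|G\|\le C_0\sqrt N$, and $O=0$ otherwise. For each response in the block, independently draw $\boldsymbol\xi\sim\nu^{\otimes m}$ and $\mathbf g_0\sim N(0,I_N)$, and set
$$\zeta=O\boldsymbol\xi+(I_N-OO^{\rm T})^{1/2}\mathbf g_0\in\mathbb R^N.\tag{S.7}$$
Given the population, one observation is generated as follows.

1. Draw a type $u$ uniformly from $\{1,\dots,N\}$, common to all blocks.
2. Give anchor $i$ the value $G_{ui}$. Give each response the value ${\rm sign}(\zeta_u+g)$, with a fresh $g\sim N(0,1)$.
3. Multiply each block by a fresh random sign.

This defines a random law $P$ on $\{-1,1\}^p$. It has mean zero and different blocks are uncorrelated, so its bandwidth is at most $K$.

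*Step 2. The law $P$ has enough signals.* With probability $1-o(1)$, no block has $O=0$. Condition on such matrices $G$. Fix a response and an anchor $i$ in its block. Let $O_i$ be the $i$th column of $O$, and write $\zeta=\xi_iO_i+\zeta'$, where $\zeta'$ is independent of $\xi_i$. Since ${\rm E}\xi^2\le2+\varepsilon\mu^2$,
$${\rm E}|\zeta'|^2/N\le1+2m/N+m\varepsilon\theta^2\le4 .$$
So with probability at least $1/2$ we have $|\zeta'|^2\le8N$. On this event, $|\zeta'_u|\le4$ for at least half of the types $u$.

When $\xi_i=\pm\mu$, the covariance between the anchor and the response is $h(\pm\theta)$, where
$$h(t)=N^{-1}\sum_uG_{ui}\{2\Phi(tG_{ui}+\zeta'_u)-1\}.$$
On the event above, $h'(t)\ge\varphi(5)$ for $|t|\le1$. At least one of $|h(\theta)|$ and $|h(-\theta)|$ is then at least $\varphi(5)\theta$.

Call the pair *active* if $|\xi_i|=\mu$ and its covariance is at least $\varphi(5)\theta$ in absolute value. We have shown that each pair is active with probability at least $\varepsilon/4$. The numbers of active pairs of different responses are independent, and each is bounded by a ${\rm Bin}(m,\varepsilon)$ variable. Their sum has mean at least $\varepsilon D/4$ and variance at most $R(m\varepsilon+m^2\varepsilon^2)$. Since $\varepsilon D\ge L/16$, the sum is below $\varepsilon D/8$ with probability at most
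$$64\{(\varepsilon D)^{-1}+R^{-1}\}\le1024/L+o(1).$$

Each active pair gives at least $b^2/2$ pairs of coordinates in $\mathcal E$, and $b^2\varepsilon D/16\ge Ls/256\ge s$. Hence
$$\Pr\{P\in\mathcal P_1(s,\varphi(5)\theta)\}\ge1-1024/L-o(1).\tag{S.8}$$

*Step 3. The sample is close to a null sample.* Let $\bar P$ be the law of the $n$ observations, averaged over the population. Their types $u_1,\dots,u_n$ are distinct except with probability at most $1/(2L)$. Condition on distinct types. The sampled anchor values are then independent signs.

Given also the matrices $G$, the responses are independent before the block signs are applied. In a block with $O\ne0$, the $n$ values of one response are the signs of the coordinates of
$$\lambda\sum_i\xi_i\omega_i+\mathbf g+\mathbf g',\qquad\omega_i=n^{-1/2}(G_{u_1i},\dots,G_{u_ni})^{\rm T}.$$
Here $\mathbf g\sim N(0,I_n)$ is the fresh noise, and $\mathbf g'\sim N(0,I_n-\lambda^2\sum_i\omega_i\omega_i^{\rm T})$ comes from (S.7).

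If the $\xi_i$ were standard normal, this vector would have the law $N(0,2I_n)$, and its signs would be uniform. Adding $\mathbf g'$ and taking signs cannot increase divergence. The divergence of the response from uniform signs is therefore at most the quantity $\mathcal K$ of Lemma 2. In a block with $O=0$ it is zero.

If $a=0$, then $m^2\le D\le d/b^2<n^2$, so case (i) of Lemma 2 applies. If $a\ge2$, then ${\rm E}\xi^2=1$, so case (ii) applies provided that $D\mathcal J\le1$. Sum over the $R$ responses and average over the matrices $G$. The total divergence is at most $10D\mathcal J$. The block signs leave $P_0^{\otimes n}$ invariant. Pinsker's inequality and Lemma 1 now give
$${\rm TV}(\bar P,P_0^{\otimes n})\le\frac1{2L}+(5D\mathcal J)^{1/2},\qquad D\mathcal J\le C_aL^2\frac{s^2}{v^2}(n\theta^2)^{a+2}e^{4n\theta^2}.\tag{S.9}$$

Suppose that a test has both errors at most $\alpha$ at $\rho=\varphi(5)\theta$. By (S.8) and (S.9),
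$$1-2\alpha\le1025/L+(5D\mathcal J)^{1/2}+o(1).$$
This is impossible when $D\mathcal J$ is below a small constant depending on $\alpha$. In that case $\rho^*(s)\ge\varphi(5)\theta$.

*Step 4. Choice of $\theta$.* It remains to verify (S.6) and to make $D\mathcal J$ small.

For part (i), let $\theta=c\,r(s)$ with $c$ small. By (2.4), $n\theta^2\le c^2(v/s)^{2/(a+2)}\le1$. So $\theta\le1$ and $D\mathcal J\le CL^2c^{2a+4}$, which is as small as we wish.

- If $a\ge2$, then $\varepsilon\mu^a\le L(C_0\sqrt L\,c)^a\le\gamma_a$.
- If $a=0$, then $\varepsilon\le Lc_0\le\gamma_0$ for small $c_0$, and $m\varepsilon\theta^2=Lc^2mv/(nd)\le Lc^2\le1$.

The definition of $a_0$ gives $n^{(a+2)/2}>d/v$. Hence $nr(s)\ge(d/s)^{1/(a+2)}\ge c_0^{-1/(a+2)}$. Choosing $c_0$ small after $c$ ensures $\mu\ge1$. This proves (i).

For part (ii) with $b^2\le s\le v$, put $x=v/s\ge1$ and $n\theta^2=c^2\log(ex)$. For large $p$ we have $\mu\ge1$ and $\theta\le1$. Moreover,
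$$D\mathcal J\le CL^2x^{-2}\{c^2\log(ex)\}^{a+2}(ex)^{4c^2},$$
which tends to zero with $c$, uniformly in $x\ge1$.

- If $a\ge2$, then $v/d\le n^{-a/2}$. This gives $\varepsilon\mu^a\le Lx^{-1}\{C_0^2Lc^2\log(ex)\}^{a/2}\le\gamma_a$ for small $c$.
- If $a=0$, then $\varepsilon\le Lb/\sqrt d\to0$, and $m\varepsilon\theta^2\le Lc^2x^{-1}\log(ex)\le1$.

This proves (ii) for $s\ge b^2$.

Finally, let $s<b^2$. Then $\rho^*(s)\ge\rho^*(b^2)$, and Conditions 1 and 2 give $v/b^2\ge p^{1/(2A)}$. So $\rho^*(s)\ge c(\log p/n)^{1/2}$. This implies (ii), because $v\le p^2$. ∎

### S5. Proof of Theorem 3

Use the population of Section S4 with the given $a$ and with
$$\theta=c\min\{n^{-1}(d/s)^{1/a},\ n^{-1/2}\}.$$
As in Step 4, (S.6) holds when $c$ and then $c_0$ are small, and $\lambda\mu\le1$. We make one change: a response now takes the value $\zeta_u$ instead of ${\rm sign}(\zeta_u+g)$. In Step 2 the function $h$ then has slope one, so the count of signals is unchanged.

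*Step 1. A bound for polynomials.* Condition on distinct types and on the matrices $G$. The sampled entries of one $\zeta$ form a vector
$$\mathbf y=\sum_i\xi_io_i+\mathbf g',\qquad \mathbf g'\sim N\Big(0,\ I_n-\sum_io_io_i^{\rm T}\Big),$$
where $\sum_io_io_i^{\rm T}\preceq I_n$ and $\mu|o_i|\le1$. Let $\|\cdot\|$ be the $L^2$ norm under $N(0,I_n)$. We claim that every polynomial $f$ of degree at most $a$ satisfies
$${\rm E}f(\mathbf y)^2\le C\|f\|^2.\tag{S.10}$$

Let $q$ be a univariate polynomial of degree at most $a$. Then ${\rm E}q(\xi)={\rm E}q(g)$ and ${\rm var}\,q(\xi)\le{\rm E}\{q(\xi)-q(0)\}^2$. Since $\varepsilon\mu^2\le1$, we also have ${\rm E}\xi^{2t}\le C\mu^{2t-2}$ for $1\le t\le a$. Taylor's formula and the equivalence of norms on polynomials of degree at most $a$ give
$${\rm E}q(\xi)^2\le{\rm E}q(g)^2+C\sum_{t=1}^a\mu^{2t-2}\,{\rm E}q^{(t)}(g)^2 .$$
Apply this to $\xi_1,\dots,\xi_m$ in turn. With $\partial_i$ the derivative along $o_i$, we obtain
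$${\rm E}f(\mathbf y)^2\le\sum_{j=0}^aC^j\sum_{i_1<\dots<i_j}\ \sum_{1\le t_1,\dots,t_j\le a}\mu^{2(t_1+\dots+t_j-j)}\big\|\partial_{i_1}^{t_1}\cdots\partial_{i_j}^{t_j}f\big\|^2 .$$

The Hermite expansion shows that $\|\nabla F\|^2\le a\|F\|^2$ for polynomials $F$ of degree at most $a$. Hence
$$\mu^2\|\partial_iF\|^2\le a\|F\|^2,\qquad\sum_i\|\partial_iF\|^2\le a\|F\|^2 .$$
The first inequality removes the repeated derivatives together with the powers of $\mu$. The second bounds the sums over $i_1,\dots,i_j$. This proves (S.10).

*Step 2. The statistics have their null order of magnitude.* Fix $t\le a$. For each variable $i$, counted before duplication, let $\mathbf a_i=(\prod_{l\in S}z_{li})_{|S|=t}\in\mathbb R^{B_t}$. Then
$$\sum_SW_S=\sum_{i<j}\varpi_{ij}\langle\mathbf a_i,\mathbf a_j\rangle,$$
where $\varpi_{ij}\le b^2$ counts the pairs in $\mathcal E$ formed by copies of $i$ and $j$. Thus $\sum\varpi_{ij}^2\le b^2d=v^2$.

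Condition on distinct types, the matrices $G$, the block signs and the remaining coordinates. The vectors $\mathbf a_j$ of the responses are then independent. They have mean zero by Lemma 1(ii), and covariance matrices at most $CI$ by (S.10). Split the sum into three parts.

- The terms with two responses are orthogonal. Their sum has second moment at most $CB_tv^2$.
- The sum of the terms with one response has conditional second moment at most $C\sum_j|\sum_i\varpi_{ij}\mathbf a_i|^2$. Here $j$ runs over the responses, $i$ runs over the other variables, and $\varpi_{ji}=\varpi_{ij}$. The other variables are independent signs, so this bound has expectation at most $CB_tv^2$.
- The terms with no response involve only independent signs. Their sum has second moment at most $B_tv^2$.

The same argument applies to a single $S$. Given distinct types the sample is exchangeable, so Jensen's inequality passes the bound to $U(t)$. Therefore
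$${\rm E}\{B_tU(t)^2+V(t)\mid\text{distinct types}\}\le Cv^2,\qquad1\le t\le a.\tag{S.11}$$

*Step 3. Rescaling and the maximum.* Lemma 1(i) and $\varepsilon\mu^2\le1$ give ${\rm E}e^{x\xi}\le e^{Cx^2}$ for $|x|\le1/\mu$. For fixed $G$ and $\mathbf w\in\mathbb R^N$, it follows from (S.7) that
$$\Pr\Big[|\langle\mathbf w,\zeta\rangle|>x\max\big\{|\mathbf w|,\ \mu\max_i|\langle\mathbf w,O_i\rangle|\big\}\Big]\le Ce^{-x}.$$
The maximum equals one when $\mathbf w$ is a coordinate vector, and it is always at most $\mu|\mathbf w|$.

Let $T=C_1\log n$ with $C_1$ large. Apply this bound with $\mathbf w$ a coordinate vector, an anchor column, or the vector $\zeta$ of another response. Apply Hoeffding's inequality to pairs of anchors. A union bound shows that, with probability $1-o(1)$, every population value is at most $T$ in absolute value, and every covariance between distinct variables is at most $C_0\theta T^2$ in absolute value.

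Divide all coordinates by $T$. With probability at least $1/2$ over the population, the resulting law belongs to $\mathcal P_1(s,\varphi(5)\theta/T^2)$ and all its off-band covariances are $O(n^{-1/2})$. For any such law, Hoeffding's inequality gives
$$P(M>t_0)\le2d\exp\{-(2-o(1))\log(4d/\alpha)\}=o(1).$$

The rescaling multiplies the left side of (S.11) by $T^{-4t}$. Averaged over the population, the second event in (2.2) therefore has probability at most $1/(2L)+o(1)$. So $\phi_{\mathcal I}$ has power at most $1/L+o(1)\le\alpha$ against one of these laws. ∎

## References

Alon, N., Andoni, A., Kaufman, T., Matulef, K., Rubinfeld, R. and Xie, N. (2007). Testing $k$-wise and almost $k$-wise independence. *Proc. 39th ACM STOC*.

Bickel, P. J. and Levina, E. (2008). Regularized estimation of large covariance matrices. *Ann. Statist.* **36**, 199–227.

Bubeck, S. and Ganguly, S. (2018). Entropic CLT and phase transition in high-dimensional Wishart matrices. *Int. Math. Res. Not.* **2018**, 588–606.

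Cai, T. T. and Jiang, T. (2011). Limiting laws of coherence of random matrices with applications to testing covariance structure and construction of compressed sensing matrices. *Ann. Statist.* **39**, 1496–1525.

Cai, T. T. and Ma, Z. (2013). Optimal hypothesis testing for high dimensional covariance matrices. *Bernoulli* **19**, 2359–2388.

Canonne, C. L., Chen, X., Kamath, G., Levi, A. and Waingarten, E. (2021). Random restrictions of high-dimensional distributions and uniformity testing with subcube conditioning. arXiv:1911.07357.

Chen, S. X., Guo, B. and Qiu, Y. (2019). Multi-level thresholding test for high dimensional covariance matrices. arXiv:1910.13074.

Chen, S. X., Qiu, Y. and Zhang, S. (2023). Sharp optimality for high-dimensional covariance testing under sparse signals. *Ann. Statist.* **51**, 1921–1945.

Diakonikolas, I., Kane, D. M. and Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *Proc. 58th IEEE FOCS*.

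Donoho, D. and Jin, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. *Ann. Statist.* **32**, 962–994.

Gross, L. (1975). Logarithmic Sobolev inequalities. *Amer. J. Math.* **97**, 1061–1083.

He, Y., Xu, G., Wu, C. and Pan, W. (2021). Asymptotically independent U-statistics in high-dimensional testing. *Ann. Statist.* **49**, 154–181.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* **113**, 221–253.

Leung, D. and Drton, M. (2018). Testing independence in high dimensions with sums of rank correlations. *Ann. Statist.* **46**, 280–307.

O'Donnell, R. and Zhao, Y. (2018). On closeness to $k$-wise uniformity. arXiv:1806.03569.

Qiu, Y. and Chen, S. X. (2012). Test for bandedness of high-dimensional covariance matrices and bandwidth estimation. *Ann. Statist.* **40**, 1285–1314.

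Stam, A. J. (1959). Some inequalities satisfied by the quantities of information of Fisher and Shannon. *Inform. Control* **2**, 101–112.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Wang, X., Xu, G. and Zheng, S. (2022). Adaptive tests for bandedness of high-dimensional covariance matrices. arXiv:2204.11155.

Xiao, H. and Wu, W. B. (2013). Asymptotic theory for maximum deviations of sample covariance matrix estimates. *Stochastic Process. Appl.* **123**, 2899–2920.

Xu, G., Lin, L., Wei, P. and Pan, W. (2016). An adaptive two-sample test for high-dimensional means. *Biometrika* **103**, 609–624.
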